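# THE OPTIMAL CONVERGENCE RATIO FOR COMBINATIONS OF NEWTON-LIKE METHODS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider equations $F(x)=0$ with an approximate derivative $A(x)$ satisfying the Dennis–Yamamoto bounds. We assume that the convergence condition of the modified Newton-like method holds strictly, that $F'$ has a finite but unrestricted Lipschitz constant, and that the error bound for $A(x)$ is positive and smaller than that for $A(x_0)$. We determine the best worst-case convergence ratio, per evaluation of $F$, of deterministic methods. If $A$ is used through products and solves, this ratio is the fixed point of a conformal map onto a lens. In Hilbert space, complete knowledge of $A$ gives a second ratio, which we also determine; it lies between the first ratio and its square. Multistep methods come arbitrarily close to both ratios, and examples in $\ell^2$ give the matching lower bounds. A numerical example closes the paper.

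2020 *Mathematics Subject Classification.* 65J15, 65Y20, 47J25, 30C35.

*Key words and phrases.* Newton-like method, modified Newton-like method, Banach space, semilocal convergence, lower bound, conformal mapping.

## 1. INTRODUCTION

Let $X$ and $Y$ be real Banach spaces, and let $F$ be a Fréchet-differentiable map from a convex set $D\subseteq X$ into $Y$. We ask how fast a solution $x^*$ of

$$F(x)=0 \tag{1}$$

can be approached when linear systems can be solved with an approximation $A(x)\in L(X,Y)$ of $F'(x)$, but not with $F'(x)$ itself. The two standard iterations are the Newton-like method

$$y_{n+1}=y_n-A(y_n)^{-1}F(y_n) \tag{2}$$

and the modified Newton-like method

$$x_{n+1}=x_n-A(x_0)^{-1}F(x_n). \tag{3}$$

For the semilocal theory of (2) see Dennis [3] and Yamamoto [11]. Argyros [2] observed that (3) converges under weaker conditions, and proposed to take $N$ steps of (3) and then pass to (2). On the ball containing the iterates, his hypotheses give three normalized bounds:

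- $q<1$ for $F'(x)-A(x_0)$;
- $a$ for $F'(x)-A(x)$;
- $p$ for $A(x)-A(x_0)$.

Here $q\le a+p$. The ratio of (3) is at most $q$. If $p<1$, the asymptotic ratio of (2) is at most $a/(1-p)$, which may exceed $1$.

We determine how much can be gained by combining the two operators in an arbitrary way. Suppose that $0<a<q$ and that the Lipschitz constant of $F'$ is finite but unrestricted. Let $\Phi$ map the unit disc conformally onto $\{|w|<q,\ |w-a|<p\}$, with $\Phi(0)=a$ and $\Phi'(0)>0$. For deterministic methods that use values of $F$, and products and solves with $A$, the infimum of the attainable ratios is the number $\rho$ given by

$$\Phi(\rho)=\rho .$$

In Hilbert space, complete knowledge of $A$ changes the infimum to a number $\sigma$, defined in (13) below. Theorem 2.2 gives the methods and Theorem 3.1 the lower bounds. If $q<a+p$, then $\rho$ is strictly smaller than the above bounds for (2) and (3), and $\rho^2<\sigma<\rho$ (Proposition 3.2). In Example 3.4, method (3) has ratio $3/4$, the solution repels method (2), and a three-term recurrence comes arbitrarily close to the optimal ratio $1/2$.

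The design of multistep iterations by conformal mapping and summation of power series is classical; see Niethammer and Varga [10], Eiermann, Niethammer and Varga [4], and [6] for nonlinear equations. That theory treats one splitting whose spectrum lies in a given set. Here the derivative lies in two operator balls, and the operators involved need not commute. Several preconditioners are combined by residual minimization in [5]. For monotone problems in Euclidean space with an inexact Jacobian, Agafonov et al. [1] prove upper bounds, and lower bounds for a restricted class of methods, up to constant factors. The optimality of the ratio $q$ for a single contraction is known; see [7] and its references. To our knowledge, the optimal ratio for the pair (2), (3) has not been found before.

Our lower bounds use the resisting oracle technique, as in Nemirovsky [9]. The extremal discs and their duals in Section 2 were suggested by Lempert's theory of convex domains [8] and the Hahn–Banach approach to it of Royden and Wong. No result of that theory is needed.

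## 2. SEMILOCAL CONVERGENCE ANALYSIS

Let $x_0\in D$, and let $A_0=A(x_0)$ be invertible. Following [2], we assume that there are constants $\eta>0$ and $K,M,\mu,L,l,M_0,\mu_0\ge0$ such that, for all $x,y\in D$,

$$\|A_0^{-1}F(x_0)\|\le\eta, \tag{4}$$

$$\|A_0^{-1}[F'(x)-F'(y)]\|\le K\|x-y\|, \tag{5}$$

$$\|A_0^{-1}[F'(x)-A(x)]\|\le M\|x-x_0\|+\mu, \tag{6}$$

$$\|A_0^{-1}[A(x)-A_0]\|\le L\|x-x_0\|+l, \tag{7}$$

$$\|A_0^{-1}[F'(x)-A_0]\|\le M_0\|x-x_0\|+\mu_0. \tag{8}$$

By the triangle inequality we may and do take $M_0\le M+L$ and $\mu_0\le\mu+l$. We also assume

$$\mu_0<1,\qquad 2M_0\eta<(1-\mu_0)^2. \tag{9}$$

Let $r^*$ be the smallest positive zero of $\frac{M_0}{2}r^2-(1-\mu_0)r+\eta$, and put

$$q=M_0r^*+\mu_0,\qquad a=Mr^*+\mu,\qquad p=Lr^*+l. \tag{10}$$

Then $q<1$ and $q\le a+p$. Finally, writing $\bar U$ for a closed ball, we assume

$$\bar U(x_0,R)\subseteq D\quad\text{for some } R>r^*\text{ with } M_0R+\mu_0<1. \tag{11}$$

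Replacing $F$ and $A$ by $A_0^{-1}F$ and $A_0^{-1}A$, we suppose from now on that $Y=X$ and $A_0=I$. We recall the convergence result for (3); see [2, Theorem 2.2 and Remark 2.3(e)].

**Theorem 2.1.** *Under* (4)–(11), *the sequence* (3) *stays in $\bar U(x_0,r^*)$ and converges to a zero $x^*$ of $F$. This is the only zero in $\bar U(x_0,R)$, and $\|F(x_n)\|\le q^n\eta$ for all $n$.*

Indeed, $x\mapsto x-F(x)$ maps $\bar U(x_0,r^*)$ into itself with Lipschitz constant $q$, and its Lipschitz constant on $\bar U(x_0,R)$ is less than $1$.

Unless stated otherwise, we assume $0<a<q$. The other cases are discussed in Remark 3.3(a). We write $\mathbb D$ for the open unit disc and $\mathbb T$ for its boundary.

We now define the two ratios. Let $\Phi$ be the conformal map of $\mathbb D$ onto

$$\Lambda=\{w\in\mathbb C:\ |w|<q,\ |w-a|<p\}$$

with $\Phi(0)=a$ and $\Phi'(0)>0$. It has real Taylor coefficients and increases on $(-1,1)$. Since $\Phi(a)>a$ and $\Phi(q)<q$, there is a number $\rho$ with

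$$\Phi(\rho)=\rho,\qquad a<\rho<q. \tag{12}$$

By the Schwarz–Pick lemma, $\rho$ is the only fixed point of $\Phi$, and $0<\Phi'(\rho)<1$.

For real $h$ with $|h|<q+a$, put

$$\Lambda_h=\{w\in\mathbb C:\ |w|\le q,\ |w-h|\le a\}.$$

Let $\Psi_h$ be the conformal map of $\mathbb D\setminus\{0\}$ onto $\mathbb C\setminus\Lambda_h$ having a pole with positive residue at $0$. On $(0,1)$ it decreases from $+\infty$ to a limit not exceeding $q$. Define $\sigma_h\in(0,1)$ and $\sigma$ by

$$\Psi_h(\sigma_h)=1,\qquad \sigma=\sup\{\sigma_h:\ |h|\le p,\ |h|<q+a\}. \tag{13}$$

The number $\sigma_h$ is the classical asymptotic convergence factor of $\Lambda_h$ [4]. Both $\Phi$ and $\Psi_h$ are compositions of Möbius maps and a power.

Next we describe the methods. Take $N$ steps of (3), and set

$$z=x_N,\qquad H=I-A(z),\qquad G=A(z)-F'(z).$$

Since $z\in\bar U(x_0,r^*)$, we have

$$\|G\|\le a,\qquad \|H\|\le p,\qquad \|G+H\|\le q. \tag{14}$$

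Let $s\in(0,1)$. Let $\alpha,\beta,\gamma,\delta$ be holomorphic in $\mathbb D$, with real Taylor coefficients, and suppose that

$$\beta(0)=0,\qquad \alpha(s)=\beta(s)=\gamma(s)=1,\qquad \delta(s)=0. \tag{15}$$

Put

$$B(\zeta)=\alpha(\zeta)I-\beta(\zeta)A(z)-\gamma(\zeta)H-\delta(\zeta)H^*.$$

The term with the adjoint $H^*$ is used only in Hilbert space; otherwise $\delta=0$. Since $B(s)=0$, we can define operators $C_j$ and numbers $b_j$ by

$$\sum_{j\ge0}C_j\lambda^j=\frac{B(s\lambda)}{1-\lambda},\qquad b(\lambda)=\sum_{j\ge0}b_j\lambda^j=\frac{\beta(s\lambda)}{\lambda}\qquad(|\lambda|<1/s).$$

The *combined method* starts at $y_0=z$ and is given by

$$\sum_{j=0}^nC_j\,(y_{n+1-j}-y_{n-j})=-\sum_{j=0}^nb_j\,F(y_{n-j})\qquad(n\ge0). \tag{16}$$

Each step requires one new value of $F$ and one solve with the fixed operator $C_0$. The operator $A$ is evaluated only at $x_0$ and $z$, and $F'$ is never evaluated.

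**Theorem 2.2.** *Assume* (4)–(11) *and $0<a<q$. Consider the following two cases.*

(a) *$X$ is a Banach space, $\rho<t<1$, and*

$$s=\rho,\quad\alpha=1,\quad\delta=0,\quad \gamma(\zeta)=\frac{\Phi'(\rho)}{\Phi'(\zeta)},\quad \beta(\zeta)=\frac{\zeta-\gamma(\zeta)(\Phi(\zeta)-a)}{a}. \tag{17}$$

(b) *$X$ is a Hilbert space, $\sigma<t<1$, $s=(\sigma+t)/2$, and $\alpha,\beta,\gamma,\delta$ are the polynomials of Lemma 2.4 below.*

*In each case there is a constant $W$, depending only on $q,a,p,t$, with the following property. If*

$$2Wq^N\eta\le R-r^*\quad\text{and}\quad 4KW^2q^N\eta\le t, \tag{18}$$

*then method* (16) *is well defined, stays in $\bar U(x_0,R)$, and satisfies*

$$\|y_n-x^*\|\le 2Wq^N\eta\,t^n\qquad(n\ge0). \tag{19}$$

The proof uses the following norm on $\mathbb C^2$:

$$\nu(\beta,\gamma)=\min_{u\in\mathbb C}\{q|u|+a|\beta-u|+p|\gamma-u|\}.$$

We complexify $X$ so that real operators keep their norms. In case (a) we may use $\|x+iy\|=\max_\vartheta\|x\cos\vartheta-y\sin\vartheta\|$, and in case (b) we use the Hilbert complexification. The identity $\beta G+\gamma H=u(G+H)+(\beta-u)G+(\gamma-u)H$ and (14) give

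$$\|\beta G+\gamma H\|\le\nu(\beta,\gamma). \tag{20}$$

We also have $\nu(1,0)\le a$, $\nu(0,1)\le p$ and $\nu(1,1)\le q$. Hence the functional $(\beta,\gamma)\mapsto\beta g+\gamma h$ has norm at most $1$ with respect to $\nu$ if and only if

$$|g|\le a,\qquad |h|\le p,\qquad |g+h|\le q. \tag{21}$$

**Lemma 2.3.** *The functions* (17) *satisfy* (15) *and are continuous on $\overline{\mathbb D}$. Moreover, $\nu(\beta,\gamma)\le1$ on $\mathbb T$ and $\nu(\beta,\gamma)<1$ in $\mathbb D$.*

*Proof.* Conditions (15) follow from $\Phi(0)=a$ and $\Phi(\rho)=\rho$. The domain $\Lambda$ is a disc, or a lens with two angles less than $\pi$. So $1/\Phi'$ extends continuously to $\overline{\mathbb D}$, and vanishes only at the preimages of the corners.

Apart from these points, $\mathbb T$ consists of an arc $\Gamma_1$ on which $|\Phi|=q$ and an arc $\Gamma_2$ on which $|\Phi-a|=p$. The map $\Phi$ is analytic across both arcs. If $p=q-a$ we take $\Gamma_2=\mathbb T$, and if $p\ge q+a$ we take $\Gamma_1=\mathbb T$; the other arc is then empty. Whenever $p>q-a$, the arc $\Gamma_1$ contains $1$ and is symmetric about the real axis. Put

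$$\tau_1=\frac{\gamma\Phi}{\zeta},\qquad\tau_2=\frac{\gamma(\Phi-a)}{\zeta},$$

so that

$$\beta-\gamma=\frac{\zeta(1-\tau_1)}{a},\qquad \beta=\frac{\zeta(1-\tau_2)}{a}. \tag{22}$$

On $\Gamma_2$, the quantity $\zeta\Phi'/(\Phi-a)$ is real and equals the radial derivative of $\log|\Phi-a|$. By the Schwarz lemma, $|\Phi(\zeta)-a|\le p|\zeta|$, so this derivative is at least $1$. Therefore $0<\tau_2\le\Phi'(\rho)<1$. The choice $u=0$ gives

$$\nu(\beta,\gamma)\le a|\beta|+p|\gamma|=(1-\tau_2)+\tau_2=1\quad\text{on }\Gamma_2.$$

On $\Gamma_1$, the quantity $\zeta\Phi'/\Phi$ is likewise real and positive, so $\tau_1>0$. The choice $u=\gamma$ gives

$$\nu(\beta,\gamma)\le q|\gamma|+a|\beta-\gamma|=\tau_1+|1-\tau_1|\quad\text{on }\Gamma_1.$$

We must therefore show that $\tau_1\le1$ on $\Gamma_1$.

Let $\mathbb D^+$ be the upper half of $\mathbb D$. The function $\tau_1$ is real on $\Gamma_1$ and on $[-1,1]\setminus\{0\}$. On the upper half of $\Gamma_2$ we have $\operatorname{Im}\Phi\ge0$, and hence

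$$\operatorname{Im}\tau_1=\tau_2\operatorname{Im}\Big(1+\frac{a}{\Phi-a}\Big)\le0.$$

The function $\tau_1-a\gamma(0)(\zeta+\zeta^{-1})$ is holomorphic in $\mathbb D$ and continuous on $\overline{\mathbb D}$. Its imaginary part is nonpositive on $\partial\mathbb D^+$, and so also in $\mathbb D^+$. Since $a\gamma(0)>0$ and $\operatorname{Im}(\zeta+\zeta^{-1})<0$ in $\mathbb D^+$, we get $\operatorname{Im}\tau_1<0$ there.

By the Cauchy–Riemann equations, $\tau_1$ is nonincreasing along $(0,1]$. It is also nonincreasing along the upper half of $\Gamma_1$, traversed counterclockwise from $1$. By symmetry,

$$\tau_1\le\tau_1(1)\le\tau_1(\rho)=1\quad\text{on }\Gamma_1.$$

Thus $\nu(\beta,\gamma)\le1$ on both arcs, and by continuity on $\mathbb T$. The function $\nu(\beta,\gamma)$ is subharmonic, and its value at $\rho$ is $\nu(1,1)\le q<1$. The strong maximum principle gives the last assertion. □

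When the adjoint is available, the coefficient of $H$ need only be harmonic. This is the source of the second ratio.

**Lemma 2.4.** *Let $\sigma<s<1$. There are real polynomials $\alpha,\beta,\gamma,\delta$ satisfying* (15), *and a number $\kappa>0$, such that*

$$\operatorname{Re}\alpha\ge\nu(\beta,\gamma+\bar\delta)+\kappa\quad\text{on }\mathbb T. \tag{23}$$

*Proof.* Let $\omega$ be the harmonic measure of the point $s$. It has density $(1-s^2)/|\zeta-s|^2$ with respect to normalized arc length on $\mathbb T$. Consider all pairs $(\beta,\psi)$ in which $\beta$ is a complex polynomial with $\beta(0)=0$ and $\beta(s)=1$, and $\psi$ is a trigonometric polynomial with $\int\psi\,d\omega=1$. Let $m$ be the infimum of $\int\nu(\beta,\psi)\,d\omega$ over these pairs. We claim that $m<1$.

Suppose that $m\ge1$. The pairs form an affine subspace of $L^1(\omega;(\mathbb C^2,\nu))$ at distance $m$ from the origin. By the Hahn–Banach theorem, there are measurable functions $g,h$ satisfying (21) almost everywhere such that

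$$\int(\beta g+\psi h)\,d\omega=m\quad\text{for every such pair.}$$

Varying $\psi$ shows that $h$ is constant. Adding $\zeta^{n+1}(\zeta-s)$ to $\beta$ shows that

$$\int_{\mathbb T}\zeta^{n+1}\,\frac{\zeta g(\zeta)}{1-s\zeta}\,|d\zeta|=0\qquad(n\ge0).$$

Hence $\zeta g$ is the boundary function of a bounded holomorphic function. The pair $(\zeta/s,1)$ now gives $g(s)+h=m$. Averaging $(g(\zeta),h)$ with $(\overline{g(\bar\zeta)},\bar h)$, we may assume that $h$ is real.

Put $e=g+h$, so that $e(s)=m$. Almost everywhere on $\mathbb T$ we have $|e|\le q$ and $|e-h|\le a$. If $|h|=q+a$, these two discs meet in one point. Then $e$ is constant and $m\le q$, which is false. So $|h|<q+a$, and also $|h|\le p$.

Let $V=-\log|\Psi_h^{-1}|$ outside $\Lambda_h$, and $V=0$ on $\Lambda_h$. This Green function is continuous and subharmonic on $\mathbb C$, and $V(w)\le\log^+|w|+O(1)$. Therefore $V(e(\zeta))+\log|\zeta|$ is bounded above and extends to a subharmonic function in $\mathbb D$. Its radial limits vanish almost everywhere, so it is nonpositive. At $\zeta=s$ this gives

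$$s\le\Psi_h^{-1}(m)\le\Psi_h^{-1}(1)=\sigma_h\le\sigma,$$

a contradiction. The claim follows.

Choose a pair with $\int\nu(\beta,\psi)\,d\omega<1$. By the same averaging and the convexity of $\nu$, we may assume that its coefficients are real. Then $\nu(\beta,\psi)$ is a continuous even function of $\arg\zeta$. By uniform approximation, it lies strictly below a cosine polynomial whose $\omega$-integral is $1$. This cosine polynomial is $\operatorname{Re}\alpha$ for a real polynomial $\alpha$ with $\alpha(s)=1$.

Finally, write $\psi=\gamma+\bar\delta$ with real polynomials $\gamma,\delta$, dividing the constant term so that $\delta(s)=0$. Then $\gamma(s)=\int\psi\,d\omega=1$. □

*Proof of Theorem 2.2.* Put $J=F'(z)$ and

$$P(\zeta)=B(\zeta)+\beta(\zeta)J=\alpha I-\beta G-\gamma H-\delta H^*.$$

In case (a), Lemma 2.3 and (20) show that $P(\zeta)$ is invertible in $\mathbb D$, with $\|P(\zeta)^{-1}\|\le(1-\nu(\beta,\gamma))^{-1}$.

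In case (b), let $v$ be a unit vector. By (20) and (23),

$$\operatorname{Re}\langle P(\zeta)v,v\rangle=\operatorname{Re}\alpha-\operatorname{Re}\langle(\beta G+(\gamma+\bar\delta)H)v,v\rangle\ge\kappa\quad\text{on }\mathbb T.$$

The left side is harmonic, so the inequality holds in $\mathbb D$. By the Lax–Milgram lemma, $P(\zeta)$ is invertible there, with $\|P(\zeta)^{-1}\|\le1/\kappa$.

In both cases $C_0=P(0)$ is invertible, and we can expand

$$b(\lambda)P(s\lambda)^{-1}=\sum_{j\ge0}Q_j\lambda^j\qquad(|\lambda|<1/s).$$

Cauchy's estimates on a circle of radius strictly between $1/t$ and $1/s$ give

$$\sum_{j\ge0}\|Q_j\|t^{-j}\le W,$$

where $W$ depends only on $q,a,p,t$.

Write $d_n=y_{n+1}-y_n$, $f_n=F(y_n)$ and $v_n=f_{n+1}-f_n-Jd_n$. Let $d,f,v$ be the corresponding formal power series in $\lambda$. Then $(1-\lambda)f=f_0+\lambda(Jd+v)$. Multiplying the series form of (16) by $1-\lambda$ gives $P(s\lambda)d=-b(\lambda)(f_0+\lambda v)$, that is,

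$$d_n=-Q_nF(z)-\sum_{j=0}^{n-1}Q_{n-1-j}v_j. \tag{24}$$

Only coefficients of order at most $n$ enter this computation. So (24) is valid as soon as $y_0,\dots,y_n\in D$.

Put $\varepsilon=q^N\eta$ and $S_n=\sum_{j<n}\|d_j\|t^{-j}$. We show by induction that $S_n\le2W\varepsilon$. This is clear for $n=0$. If it holds for $n$, then by (18)

$$y_0,\dots,y_n\in\bar U(z,2W\varepsilon)\subseteq\bar U(x_0,R).$$

By (5), $\|v_j\|\le2KW\varepsilon\|d_j\|$ for $j<n$. Hence (24) and (18) give

$$S_{n+1}\le W\varepsilon+t^{-1}W\cdot2KW\varepsilon\,S_n\le W\varepsilon+\tfrac12S_n\le2W\varepsilon.$$

It follows that $y_n$ converges to some $y^*\in\bar U(x_0,R)$, and that $\|y_n-y^*\|\le2W\varepsilon t^n$. The series $\sum\|C_j\|$ and $\sum|b_j|$ converge, and $\sum b_j=\beta(s)=1$. Letting $n\to\infty$ in (16) therefore gives $F(y^*)=0$. By Theorem 2.1, $y^*=x^*$. □

## 3. OPTIMALITY ANALYSIS

Fix the constants in (4)–(9). A *problem* is a pair $(F,A)$ satisfying (4)–(8) on $D=X=\ell^2$, with $x_0=0$ and $A(0)=I$.

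A *black-box method* knows the constants and makes requests of the following two kinds. Each request is an arbitrary deterministic function of the earlier answers.

1. A *round* asks for finitely many values $F(x)$ and products $F'(x)v$.
2. A *free request* asks for a vector $Tv$, where $T$ is formed from finitely many operators $A(x)$ by real linear combinations, products and inverses.

After $n$ rounds, and before the next one, the method announces an approximation $z_n$. We require that it be well defined on every problem: the inverses it uses exist, and finitely many free requests precede each round. A method that stops is regarded as repeating its last approximation, with empty rounds.

An *informed method* is given, in addition, the whole map $x\mapsto A(x)$ in advance.

These definitions allow arbitrary switching between (2) and (3), line searches, secant updates and inner Krylov iterations. The method of Theorem 2.2(a) is a black-box method, and that of Theorem 2.2(b) is an informed method. Both use only one value of $F$ per round.

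**Theorem 3.1.** *Let $\eta,M,\mu,L,l,M_0,\mu_0$ be as in Section 2, with* (9) *and $0<a<q$. Consider either*

(a) *black-box methods and $0<t<\rho$, or*

(b) *informed methods and $0<t<\sigma$.*

*There are constants $K<\infty$ and $\kappa>0$, independent of the method, with the following property. For every such method there is a problem, with $F$ and $A$ of class $C^\infty$, on which*

$$\|z_n-x^*\|\ge\kappa\,t^n\qquad\text{for all }n\ge0. \tag{25}$$

*Proof.* We construct linear operators, place them inside a nonlinear problem, and then adapt their basis to the method.

*Step 1: the operators.* In case (a), put

$$g=\frac a\zeta,\qquad h=\frac{\Phi-a}{\zeta},\qquad e=g+h=\frac\Phi\zeta.$$

In case (b), choose a constant $h$ as in (13) with $\sigma_h>t$, and put $e=\Psi_h$ and $g=e-h$.

In both cases (21) holds on $\mathbb T$, the function $h$ is holomorphic in $\mathbb D$, and $e$ has a simple pole at $0$ with residue $e_{-1}>0$. Moreover $e(t)>1$. Put $\theta=1/e(t)\in(0,1)$.

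Fix a unit vector $\xi$. Let $(u_j)_{0\le j<m}$ be an orthonormal system orthogonal to $\xi$, where $0\le m\le\infty$. For a bounded function $f=\sum f_k\zeta^k$ on $\mathbb T$ with real Fourier coefficients, define

$$T_fu_j=\sum_{0\le i<m}f_{j-i}\,u_i,\qquad T_f=f_0I\ \text{ on the orthogonal complement of the system.}$$

On the closed span of the system, $T_f$ is a compression of a multiplication operator. Hence $\|T_f\|\le\sup_{\mathbb T}|f|$. The operators $E=\theta T_e$ and $H=\theta T_h$ therefore satisfy

$$\|E-H\|\le\theta a,\qquad\|H\|\le\theta p,\qquad\|E\|\le\theta q. \tag{26}$$

Since $e_k=0$ for $k<-1$ and $h_k=0$ for $k<0$, they also satisfy

$$Eu_j\in\operatorname{span}\{u_i:i\le j+1\},\qquad Hu_j\in\operatorname{span}\{u_i:i\le j\}. \tag{27}$$

If $m=\infty$, put $k_t=\sum_{j\ge0}t^ju_j$. The $i$th coordinate of $T_ek_t$ is $t^ie(t)$ for $i\ge1$, and $e(t)-e_{-1}/t$ for $i=0$. Thus

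$$(I-E)k_t=\frac{\theta e_{-1}}{t}\,u_0. \tag{28}$$

*Step 2: the problems.* Put $\theta_1=(1+\theta)/2$ and $\Delta=(\theta_1-\theta)\min\{a,q\}$. Choose $r\in(\theta_1r^*,r^*)$, and put $c=r\xi$. Since $r<r^*$,

$$r-\int_0^r(\mu_0+M_0s)\,ds<\eta.$$

So there is a smooth function $\varphi$ on $\mathbb R$, with compact support in $(0,r)$, such that

$$0\le\varphi(s)\le\mu_0+M_0s\quad(s>0),\qquad 0<r-\int_0^r\varphi\le\eta.$$

Define

$$\varphi_1(s)=\varphi(s)\,\frac{l+Ls}{\mu+l+(M+L)s}\quad(s>0),\qquad\varphi_1(s)=0\quad(s\le0).$$

For $s>0$ we have $0\le\varphi_1(s)\le l+Ls$ and $0\le\varphi(s)-\varphi_1(s)\le\mu+Ms$.

Choose $d>0$ such that $\theta_1r^*\le r-d$, $r+d\le r^*$, and $\varphi$ is supported in $(0,r-d)$. Since $\int_0^d ds/s=\infty$, there are $d_0\in(0,d)$ and a smooth function $\chi:[0,\infty)\to[0,1]$ with

$$\chi=1\text{ on }[0,d_0],\qquad\chi=0\text{ on }[d,\infty),\qquad |s\chi'(s)|\le\Delta/2.$$

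Choose $\kappa>0$ so small that, with $\varepsilon=\kappa\theta e_{-1}/t$,

$$\kappa(1-t^2)^{-1/2}\le d_0,\qquad\varepsilon\max|\chi'|\le\Delta/2.$$

Let $P_\xi$ be the orthogonal projection onto $\mathbb R\xi$. Define the pair $\Pi_m=(F,A)$ by

$$F(x)=x-c+\Big(\int_{\langle x,\xi\rangle}^r\varphi\Big)\xi-\chi(\|x-c\|)\,[E(x-c)+\varepsilon u_0], \tag{29}$$

$$A(x)=I-\varphi_1(\langle x,\xi\rangle)P_\xi-\chi(\|x-c\|)H. \tag{30}$$

For $m=0$ the term $\varepsilon u_0$ is omitted.

We check that $\Pi_m$ is a problem. Both maps are smooth, $A(0)=I$, and $\|F(0)\|=r-\int_0^r\varphi\le\eta$. The second derivative of $F$ is bounded in terms of $\varphi$, $\chi$ and $\varepsilon$ alone. This gives (5) with a constant $K$ independent of $m$ and of the system.

If $\|x-c\|>d$, then

$$I-F'(x)=\varphi(\langle x,\xi\rangle)P_\xi,\qquad I-A(x)=\varphi_1(\langle x,\xi\rangle)P_\xi.$$

Conditions (6)–(8) follow from $\langle x,\xi\rangle\le\|x\|$.

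If $\|x-c\|\le d$, then

$$I-F'(x)=\chi E+Z,\qquad I-A(x)=\chi H,\qquad\|Z\|\le|\chi'|\,(\|x-c\|+\varepsilon)\le\Delta,$$

where $\chi$ and $\chi'$ are evaluated at $\|x-c\|$. By (26), the left sides of (6), (7), (8) are at most $\theta_1a$, $\theta_1p$, $\theta_1q$ respectively. The right sides are at least these numbers, because $\|x\|\ge\theta_1r^*$. So $\Pi_m$ is a problem.

For $m=\infty$, the point $c+\kappa k_t$ lies in $\bar U(c,d_0)\subseteq\bar U(0,r^*)$, and by (28) it is a zero of $F$. Hence the solution of $\Pi_\infty$ is

$$x^*=c+\kappa\sum_{j\ge0}t^ju_j. \tag{31}$$

*Step 3: the choice of the system.* Consider the problems $\Pi_m$ built from initial segments of one orthonormal system. They have two properties.

(i) If $x$ and $v$ are orthogonal to all $u_j$ with $j\ge n$, then $F(x)$ and $F'(x)v$ are the same for all $m\ge n+1$. This follows from (27) and (29).

(ii) If $v$ is orthogonal to all $u_j$ with $j\ge n$, then a free request $Tv$ has the same answer for all $m\ge n$ for which it is defined. Indeed, by (27) and (30), every $A(x)$ leaves $\operatorname{span}\{\xi,v,u_0,\dots,u_{n-1}\}$ invariant, and its restriction to this space does not depend on $m$. The space is finite-dimensional, so both facts pass to inverses as well as to linear combinations and products.

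In case (b) we have $H=\theta hI$. So the map $A$ given to an informed method depends neither on $m$ nor on the system.

We now choose the $u_n$ inductively. Given $u_0,\dots,u_{n-1}$, run the method on $\Pi_n$ until it has announced $z_n$ and submitted round $n+1$. Only finitely many vectors have been submitted or announced so far. Let $u_n$ be a unit vector orthogonal to all of them, to $\xi$, and to $u_0,\dots,u_{n-1}$.

By induction, using (i) and (ii), the runs on $\Pi_n$ and on $\Pi_m$ coincide up to the submission of round $n+1$ whenever $n\le m\le\infty$. In particular, on $\Pi_\infty$ we have $z_n\perp u_n$ for every $n$. By (31),

$$\|z_n-x^*\|\ge|\langle z_n-x^*,u_n\rangle|=\kappa t^n.\qquad\square$$

We next compare the two optimal ratios with each other and with the bounds for (2) and (3).

**Proposition 3.2.** *Let $0<a<q<1$ and $q\le a+p$. Then*

$$\frac aq\,\rho^2+(1-q)\rho\le a, \tag{32}$$

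*with equality if $p\ge q+a$, and*

$$\rho^2<\frac{a}{a+1-q}\le\sigma\le\rho<\min\Big\{q,\ \frac{2a}{2a+1-q}\Big\}. \tag{33}$$

*If $q=a+p$, then $\sigma=\rho=a/(1-p)$. If $q<a+p$, then $\sigma<\rho$ and $(1-p)\rho<a$.*

*Proof.* The Schwarz–Pick lemma for $\Phi/q$ gives

$$\frac\rho q\le\frac{\rho+a/q}{1+a\rho/q},$$

which is (32). If $p\ge q+a$, then $\Phi/q$ is an automorphism of $\mathbb D$, and equality holds. From (32) we get $(a+1-q)\rho^2<a$ and $(1-q)\rho<a(1-\rho^2)<2a(1-\rho)$. Together with (12), this gives the outer inequalities of (33).

For $h=q-a$ we have $\Psi_h=h+a/\zeta$, so $\sigma\ge\sigma_h=a/(a+1-q)$.

Now let $\beta,\gamma$ be as in (17). Let $h$ be as in (13), and put $g=\Psi_h-h$. Since $\beta(0)=0$, the function $\beta g+\gamma h$ is bounded and holomorphic in $\mathbb D$. By (21) and Lemma 2.3, its modulus is at most $1$. Its value at $\rho$ is $\Psi_h(\rho)$. Hence $\Psi_h(\rho)\le1$, so $\sigma_h\le\rho$, and (33) follows.

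If $q=a+p$, then $\Phi=a+p\zeta$, so $\rho=a/(1-p)$, and (33) gives $\sigma=\rho$.

Let $q<a+p$. Then $\Lambda$ is a proper subset of $\{|w-a|<p\}$, and the Schwarz lemma gives $\rho-a<p\rho$.

Suppose that $\sigma=\rho$. Take a maximizing sequence in (13), and apply Montel's theorem to the functions $\zeta\Psi_h$. In the limit we obtain a constant $h$ with $|h|\le p$, and functions $e$ and $g=e-h$ such that $\zeta e$ is holomorphic and

$$|\zeta e|\le q,\qquad|\zeta g|\le a,\qquad e(\rho)=1.$$

The function $\beta g+\gamma h$ has modulus at most $1$ and equals $1$ at $\rho$, so it is identically $1$. By (22), almost everywhere on the nonempty arc $\Gamma_1$,

$$1=\gamma e+(\beta-\gamma)g=\tau_1\,\frac{\zeta e}{\Phi}+(1-\tau_1)\,\frac{\zeta g}{a}.$$

Both fractions have modulus at most $1$. Also $0<\tau_1<1$ almost everywhere on $\Gamma_1$, because $\tau_1$ is analytic and nonconstant. Hence both fractions equal $1$, and $\Phi=a+h\zeta$ on $\Gamma_1$. This is impossible, since $\Phi(\Gamma_1)$ is an arc of a circle with center $0\ne a$. □

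**Remark 3.3.** (a) If $a=0$, then $A=F'$ and (2) is Newton's method. If $a\ge q>0$, the proof of Theorem 3.1(b) applies with $e=g=q/\zeta$, $h=0$ and any $t\in(0,q)$. In that case no informed method improves on the ratio $q$ of (3).

(b) In Theorem 3.1 the constant $K$ depends on $t$. If $\mu=\mu_0=l=0$, part (a) also holds with $K=M_0$ and a quadratic $F$, on the space $\mathbb R\times\ell^2$ with norm $|s|+\|y\|$.

To see this, put $r=\theta r^*$, $\eta_1=r-M_0r^2/2$ and $\varepsilon=\eta-\eta_1>0$. Replace (29) and (30) by

$$F(s,y)=\Big(s-\frac{M_0}2s^2-\eta_1,\ \ y-\frac{s}{r^*}T_ey-\varepsilon u_0\Big),$$

$$A(s,y)(s',y')=\Big(s'-(M_0-M)ss',\ \ y'-\frac{sT_hy'+s'T_hy}{r^*}\Big).$$

We have $\|T_e\|\le M_0r^*$, $\|T_g\|\le Mr^*$, $\|T_h\|\le Lr^*$ and $0\le M_0-M\le L$. These bounds give (4)–(8) with $K=M_0$.

For $m=\infty$, (28) shows that $(r,\kappa k_t)$ is a zero, where $\kappa=\varepsilon t/(\theta e_{-1})$. It is $x^*$, because $\|\kappa k_t\|\le\varepsilon/(1-M_0r)\le r^*-r$. Step 3 is applied to the $\ell^2$-components. In (ii), the invariant subspace is enlarged by the finitely many points at which the request evaluates $A$.

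Thus, when $\mu=\mu_0=l=0$, the ratio $\rho$ remains optimal over Banach spaces under the stronger hypothesis $2K\eta<1$, as in [2, Theorem 2.2].

(c) By (33), complete knowledge of $A$ in Hilbert space saves asymptotically less than half of the evaluations of $F$ needed for a given accuracy. By Theorem 2.2(b), products with one adjoint and solves with $C_0$ already realize the whole saving.

(d) Apart from (b), we do not determine the optimal ratio for a prescribed $K$. We also do not treat randomized methods, spaces of fixed finite dimension, or the boundary case $2M_0\eta=(1-\mu_0)^2$.

We close with an example in which the switch from (3) to (2) cannot be justified, while the optimal combination is a short recurrence.

**Example 3.4.** Let $X=Y=\mathbb R$, $D=[-1,1]$, $x_0=0$, and

$$F(x)=x-\frac{x^2}2-\frac{15}{32},\qquad A(x)=1-\frac54x.$$

Conditions (4)–(9) hold with

$$\eta=\tfrac{15}{32},\qquad K=M_0=1,\qquad M=\tfrac14,\qquad L=\tfrac54,\qquad\mu=\mu_0=l=0.$$

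We find $x^*=r^*=3/4$ and

$$q=\tfrac34,\qquad a=\tfrac3{16},\qquad p=\tfrac{15}{16}. \tag{34}$$

Method (3) converges with asymptotic ratio $1-F'(x^*)=3/4$. Conditions (20) and (43) of [2], under which the switch to (2) is proposed there, both hold.

However, the iteration function of (2) has derivative $1-F'(x^*)/A(x^*)=-3$ at $x^*$, so the solution is repelling. In fact the hypotheses of [2, Theorem 2.1] fail at every starting point $y_0$, whatever constants are chosen. They would give $(M+L)|x^*-y_0|+\mu+l\le1$ for those constants, and hence

$$|F'(x^*)-A(x^*)|+|A(x^*)-A(y_0)|\le|A(y_0)|.$$

This implies $|F'(x^*)-A(x^*)|\le|A(x^*)|$, that is, $3/16\le1/16$. So the switching argument of [2, Remark 2.3(c)] needs an additional hypothesis when $A\ne F'$: the constant $b_z$ used there need not be less than $1$.

For the values (34) we have $p=q+a$, and therefore

$$\Phi(\zeta)=\frac34\cdot\frac{4\zeta+1}{4+\zeta},\qquad\rho=\frac12.$$

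Formula (17) gives

$$\gamma(\lambda/2)=\frac{(8+\lambda)^2}{81},\qquad\beta(\lambda/2)=\frac{96\lambda-15\lambda^2}{81}.$$

In terms of the original operators, method (16) becomes

$$\begin{aligned}&[17A(x_0)+64A(x_N)](y_{n+1}-y_n)+[A(x_0)-16A(x_N)](y_n-y_{n-1})\\&\qquad=-96F(y_n)+15F(y_{n-1}),\end{aligned} \tag{35}$$

where $y_0=x_N$, and the two terms involving $y_{-1}$ are omitted for $n=0$. For the scalar equation above, the characteristic roots of (35) at $x^*$ tend to $-1/2$ and $5/14$ as $N\to\infty$.

By Theorem 2.2, for each $t\in(1/2,1)$ the same recurrence converges with ratio $t$ on every Banach space problem satisfying (4)–(11) with the values (34), once $N$ satisfies (18). By Remark 3.3(b), no black-box method guarantees a ratio below $1/2$ for the constants of this example, including $K=1$. For informed methods in Hilbert space with unrestricted $K$, Proposition 3.2 gives $3/7\le\sigma<1/2$.
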